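# Bayes Risk for the Horseshoe Prior with Two Global Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypergeometric inverted-beta extension of the horseshoe prior has two global parameters, $\tau$ and $s$, which Datta and Ghosh (2013) use as alternative ways of adapting to sparsity. We ask what happens when both are learned. Consider $m$ tests in the two-groups model, with signal proportion $p\gg m^{-1}\log m$ and signal variance $\psi^2$. The two-parameter rule attains the risk of the Bayes oracle, with constant one, for all signal strengths up to $\psi=e^{o(mp)}$. Earlier theorems of this kind for one-group priors require $\psi^2\asymp\log(1/p)$. No rule can extend the range to $\psi=e^{(1+\epsilon)mp}$, and neither parameter suffices alone. With $\tau$ alone the Full Bayes rule is optimal if and only if $\psi=o(\log^{3/2}(1/p))$, and with $s$ alone it misses almost all signals in the classical regime. We also find the exact price paid for an unknown signal strength by monotone rules, which include all step-up procedures and the usual global-local rules.

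**Keywords:** Multiple Testing, Horseshoe Prior, Hypergeometric Inverted-Beta Prior, Bayes Oracle, Jeffreys–Lindley Effect.

## 1 Introduction

One-group shrinkage priors are often used in place of the two-groups model when many hypotheses are tested together. Let $Y_i\sim\mathcal N(\theta_i,1)$, $i=1,\dots,m$, be independent. In the two-groups model $\theta_i=0$ with probability $1-p$, and otherwise $\theta_i\sim\mathcal N(0,\psi^2)$. Thus

$$Y_i\overset{iid}{\sim}(1-p)\mathcal N(0,1)+p\,\mathcal N(0,\xi^2),\qquad \xi^2=1+\psi^2. \tag{1}$$

We test $H_{0i}:\theta_i=0$ for every $i$. The Bayes risk $R$ of a rule is its expected number of wrong decisions. The smallest possible risk, $R_{opt}$, belongs to the Bayes oracle, which knows $p$ and $\psi$. We call a rule *optimal* along a sequence $(p_m,\psi_m)$ if $R/R_{opt}\to1$.

Bogdan et al. (2011) introduced this criterion for signals on the verge of detectability, that is, for

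$$p\to0,\qquad 2\log(1/p)/\psi^2\to C\in(0,\infty). \tag{2}$$

Under (2), Datta and Ghosh (2013) showed that the horseshoe rule of Carvalho et al. (2010) has a bounded risk ratio when $\tau\asymp p$. Ghosh et al. (2016) and Bhadra et al. (2017) treated other priors, and Ghosh and Chakrabarti (2017) obtained the limit one. Paul and Chakrabarti (2025) allowed a hyperprior on a shrinking interval. All these theorems assume (2), which ties the signal strength to the sparsity. The sharp minimax results of Abraham et al. (2024), Paul et al. (2025) and Banerjee et al. (2026) concern a different benchmark, defined by a lower bound on the nonzero means.

The excluded case $C=0$ is an ordinary one. If each $Y_i$ summarizes $n$ replicates and the effects have a fixed distribution, then $\psi^2\propto n$, so $C=0$ as soon as $n\gg\log(1/p)$. Both error probabilities of the oracle then vanish, which makes the oracle harder to match. The Benjamini–Hochberg rule can be made optimal by taking its level proportional to $n^{-1/2}$ (Frommlet and Bogdan 2013), but this uses the order of the signal strength. Two-groups methods can estimate the scale of the slab (Johnstone and Silverman 2004; Scott and Berger 2006). A one-group prior has no explicit slab.

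It does have a spare parameter. Datta and Ghosh (2013) consider a second global parameter $s$, and compare numerically the rule that learns $\tau$ with the rule that learns $s$. We ask whether anything is gained by learning both. For $p\to0$ and $\log(m\xi)=o(mp)$, the answer is as follows.

| Parameters learned | When the rule is optimal |
|---|---|
| $s$ alone | not even under (2) |
| $\tau$ alone | if and only if $\psi=o(\log^{3/2}(1/p))$ |
| both, with independent half-Cauchy hyperpriors | if and only if $\psi=o(\sqrt{mp}\,\log m)$ |
| both, with a coupled hyperprior or by Empirical Bayes | always |

The reason is that for large positive $s$ and exponentially small $\tau$, the prior behaves like a spike plus a Cauchy slab of scale $\sqrt s$. The likelihood finds this region when the signals are strong. Larger signals then widen the slab and raise the rejection threshold, as in the paradox of Lindley (1957). Section 4 shows that a response of this kind is necessary: a rule that never withdraws a discovery when other observations grow cannot adapt to $\psi$.

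## 2 Horseshoe prior

Write a one-group prior as $\theta_i\mid\kappa_i\sim\mathcal N(0,\kappa_i^{-1}-1)$. For the horseshoe, $\kappa_i=(1+\lambda_i^2\tau^2)^{-1}$ with $\lambda_i\sim C^+(0,1)$. Putting $u=1-\kappa$, the density of $\kappa$ is

$$h_\tau(\kappa)=\frac{\tau}{\pi}\,\kappa^{-1/2}u^{-1/2}(u+\tau^2\kappa)^{-1},\qquad 0<\kappa<1.$$

The associated rule rejects $H_{0i}$ when the shrinkage weight $E(1-\kappa_i\mid Y_1,\dots,Y_m)$ exceeds $1/2$.

### 2.1 Hypergeometric inverted-beta prior

The prior $HB(\frac12,\frac12,\tau,s)$ of Polson and Scott (2012) has density proportional to $h_\tau(\kappa)e^{-s\kappa}$. The case $s=0$ is the horseshoe, and the case $\tau=1$ is the *modified horseshoe* of Datta and Ghosh (2013). Polson and Scott use the family as the slab of a two-groups model. Here it is the entire prior.

Let $\eta=(\tau,s)\in\Theta=(0,1]\times[0,\infty)$. We write $f_\eta$ for the marginal density of one observation, and set

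$$\ell(\eta)=\sum_{i=1}^m\log f_\eta(Y_i),\qquad W_\eta(y)=E(1-\kappa\mid y,\eta).$$

Under a hyperprior, the $i$th shrinkage weight is the posterior mean of $W_\eta(Y_i)$.

### 2.2 Learning the global parameters

We study four rules. Hyperpriors on $\tau$ are truncated to $(0,1]$. Remark 3.1 removes the truncation for the horseshoe.

- **FB** (coupled Full Bayes): $s\sim C^+(0,1)$ and $\tau\mid s\sim C^+(0,e^{-s})$.
- **EB** (Empirical Bayes): reject when $W_{\hat\eta}(Y_i)>1/2$, where $\hat\eta\in\Theta$ is any estimator with $\ell(\hat\eta)\ge\sup_\Theta\ell-1$.
- **IND**: $s$ and $\tau$ have independent $C^+(0,1)$ hyperpriors.
- **HS** (Full Bayes horseshoe): $s=0$ and $\tau\sim C^+(0,1)$.

None of these specifications involves $m$, $p$ or $\psi$.

## 3 Theoretical Results

Section 3.1 gives the framework and the oracle risk. Section 3.2 locates the learned parameters. Section 3.3 derives the two error probabilities, and Section 3.4 compares the resulting risks with that of the oracle.

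### 3.1 Bayes Oracle

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put

$$L=\log(\xi/p),\qquad \zeta=\sqrt{2\log(1/p)},\qquad H(x)=2\Phi(x)-1.$$

**Assumption 3.1.** *We have $p\le1/2$, $L\to\infty$ and $\log(m\xi)=o(mp)$ as $m\to\infty$.*

This allows fixed $p$ with $\psi\to\infty$, as well as the cases $C=0$ and $C=\infty$. It implies $1<\zeta^2\le2L=o(mp)$. **For HS and IND we also assume $p\to0$ throughout.**

By passing to subsequences, we may suppose that either $p\to0$ or $\inf p>0$. We may also suppose that we are either in the *weak regime*, $\xi^2=o(L)$, or in the *detectable regime*, $\xi^2\gtrsim L$. In the weak regime $\zeta^2\sim2L$, so eventually $\xi\le\zeta$.

The positive constants $B$ and $c$ may change between occurrences. They, and the constants in $\lesssim$ and $\asymp$, do not depend on $m$, $\eta$ or $y$. Statements involving $m$ are made for all large $m$.

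The oracle rejects when $Y_i^2>2(\xi^2/\psi^2)\{L+\log(1-p)\}$, and this bound is at least $2L-2\log2$. Counting its missed signals and using the concavity of $H$ gives the lower bound in

$$(1-B/L)R_0\le R_{opt}\le(1+o(1))R_0,\qquad R_0=mpH(\sqrt{2L}/\xi)\asymp mp\min(1,\sqrt L/\xi). \tag{3}$$

The upper bound comes from the fixed threshold $\sqrt{2L}$, which makes $O(mp/(\xi\sqrt L))=o(R_0)$ false rejections on average. Only $p\le1/2$ and $L\to\infty$ are needed for (3).

### 3.2 Technical facts

Define a slab scale $r$, a slab weight $w$ and a Cauchy kernel $g_r$ by

$$r=\sqrt{1+s},\qquad \frac{w}{1-w}=\frac{\tau e^s}{r},\qquad g_r(y)=\frac{r}{r^2+y^2}.$$

The first lemma justifies these names. Related estimates for $s=0$ appear in van der Pas et al. (2017). What we need is uniformity in $s$.

**Lemma 3.1.** *The following hold uniformly in $\eta\in\Theta$ and $y\in\mathbb R$.*

(a) *$f_\eta\asymp(1-w)\phi+wg_r$.*

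(b) *There is $a=a(\eta)\in(0,1]$ with $1-a\lesssim w$ and $|f_\eta-a\phi|\lesssim wg_r$.*

(c) *$W_\eta(y)$ increases with $|y|$. If $\rho=wg_r(y)/\{(1-w)\phi(y)\}$, then*
$$W_\eta(y)\lesssim\rho,\qquad 1-W_\eta(y)\lesssim\rho^{-1}+(1+y^2)^{-1}.$$

(d) *$|\partial\log f_\eta/\partial\log\tau|\le2$ and $|\partial\log f_\eta/\partial s|\le1$.*

*Proof.* Let $E_\tau$ denote expectation under $h_\tau$. For $z\ge0$ and $j\in\{0,1,3\}$, put

$$J_j(z)=E_\tau(\kappa^{j/2}e^{zu}),\qquad q_j(z)=\tau e^z(1+z)^{-(j+1)/2}.$$

Since $h_\tau$ gives mass at least $1/2$ to $\{\kappa\ge1/2\}$, we have $J_j(0)\asymp1$. On $\{\kappa<1/2\}$ we have $h_\tau\asymp\tau\kappa^{-1/2}$, so this range contributes an amount of exact order $q_j(z)$ to $J_j(z)$. On $\{u\le1/2\}$ we have $h_\tau\lesssim\tau u^{-3/2}$ and $e^{zu}-1\le zue^{z/2}$. This range therefore contributes at most $B\tau ze^{z/2}\lesssim q_j(z)$ to $J_j(z)-J_j(0)$. Hence

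$$0\le J_j(z)-J_j(0)\lesssim q_j(z),\qquad J_j(z)\asymp1+q_j(z).$$

The same split gives $E_\tau(u\kappa^{1/2}e^{zu})\lesssim q_1(z)$ and $0\le 1-J_1(0)\le E_\tau u\lesssim\tau\le q_1(z)$.

Now take $z=s+y^2/2$ and $a=1/J_0(s)$. Then

$$f_\eta(y)=a\phi(y)J_1(z),\qquad W_\eta(y)=\frac{E_\tau(u\kappa^{1/2}e^{zu})}{J_1(z)}=1-\frac{J_3(z)}{J_1(z)}.$$

Since $q_0(s)=w/(1-w)$, we get $a\asymp1-w$ and $1-a\lesssim w$. Also $q_1(z)\asymp\rho$. These facts give (a), (b) and the bounds in (c). The derivative of $W_\eta$ in $z$ is a posterior variance, which gives the monotonicity.

Finally, each derivative in (d) is the posterior mean minus the prior mean of a function of $\kappa$. The two functions are $-2\tau^2\kappa/(u+\tau^2\kappa)\in[-2,0]$ and $-\kappa\in[-1,0]$. □

A slab narrower than $\zeta$ matters mainly through its tail. We therefore introduce the effective parameters

$$\bar r=\max(r,\zeta),\qquad \bar w=wr/\bar r.$$

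Note that $w\le\bar w\zeta$. From $wg_r(y)=\bar w\bar r/(r^2+y^2)$ we obtain $wg_r\ge\bar wg_{\bar r}$ everywhere, and

$$wg_r\le2\bar wg_{\bar r}\quad\text{for }|y|\ge\zeta,\qquad wg_r\lesssim\frac{\bar w}{p\zeta}\,\phi\quad\text{for }|y|\le\zeta. \tag{4}$$

The last bound holds because $\bar r/(r^2+y^2)\le2\zeta/(1+y^2)$ and $(1+y^2)e^{-y^2/2}\ge p\zeta^2$ for $|y|\le\zeta$.

To each rule we attach the scale

$$b=\begin{cases}\max(\zeta,\xi)&\text{for FB and EB},\\ \max\{\zeta,\min(\xi,\sqrt{mp})\}&\text{for IND},\\ \zeta&\text{for HS}.\end{cases}$$

In all cases $b\to\infty$, and in the weak regime $b=\zeta$.

Fix a reference point $\eta^*$ with $\bar r=b$ and $\bar w=p/2$. For HS take $r=1$ and $w=p\zeta/2$. For the other rules take $r=b$ and $w=p/2$. In either case $w<0.3$ and $\eta^*\in\Theta$. Write

$$D(\eta)=\frac{\ell(\eta)-\ell(\eta^*)}{mp},\qquad x=\frac{\bar w}{p},\qquad \Delta=\frac{g_{\bar r}(\xi)}{g_b(\xi)}.$$

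**Lemma 3.2.** *There is an event $\Omega$, with $P(\Omega^c)\le e^{-cmp}$, on which the following hold for all $\eta\in\Theta$:*

$$D(\eta)\le B-cx+2\log(1+\Delta)+c\log\min(1,\varepsilon_m+x\Delta), \tag{5}$$

$$pD(\eta)\le B+2p\log(1+\Delta)+\tfrac14\log(1-w+1/r). \tag{6}$$

*Here $\varepsilon_m\to0$ is deterministic. In the weak regime the last term of (5) is omitted.*

*Proof.* Let $I_0$ and $I_1$ index the nulls and the signals, and put $m_0=|I_0|$. By Chernoff bounds, the following hold outside an event of probability $e^{-cmp}$:

1. $|I_1|\le3mp/2$, so that $m_0\ge m/4$, and $\sum_{I_0}Y_i^2\le Bm$.
2. $\sum_{I_1}V_i\le Bmp$, where $V_i=\big|\log|Y_i/\xi|\big|$.
3. In the detectable regime, at least $cmp$ signals satisfy $|Y_i|\ge2\sqrt L$.

For the second statement, note that $E\exp(\frac12\sum_{I_1}V_i)\le(1+Bp)^m$.

We decompose $\ell(\eta)-\ell(\eta^*)=N(\eta)-N(\eta^*)+S(\eta)$, where

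$$N(\eta)=\sum_{I_0}\log\frac{f_\eta}{\phi}(Y_i),\qquad S(\eta)=\sum_{I_1}\log\frac{f_\eta}{f_{\eta^*}}(Y_i),$$

and bound the three terms in turn.

**Step 1: the nulls at $\eta^*$.** Lemma 3.1(a,b) and (4), evaluated at $\eta^*$, give

$$\int\frac{\phi^2}{f_{\eta^*}}-1=\int\frac{(f_{\eta^*}-\phi)^2}{f_{\eta^*}}\lesssim w^2+\int_{|y|\le\zeta}\frac{(wg_r)^2}{\phi}+\int_{|y|>\zeta}wg_r\lesssim w^2+\frac w\zeta+\bar w\lesssim p.$$

Thus $Ee^{-N(\eta^*)}\le e^{Bmp}$. By Markov's inequality, $N(\eta^*)\ge-Bmp$ outside an event of probability $e^{-mp}$.

**Step 2: the nulls at any $\eta$.** We use upper brackets, as in Wong and Shen (1995). Let $\mathcal A(F)=\int\sqrt{F\phi}$. Integrating $(\sqrt{f_\eta}-\sqrt\phi)^2\ge f_\eta/2-\phi$ over $|y|>\zeta$, and using $\bar r\ge\zeta$, gives

$$\mathcal A(f_\eta)\le1-c\bar w+p.$$

We construct $O(m^{10})$ functions such that every $f_\eta$ lies below one of them, say $F$, with $\mathcal A(F)\le\mathcal A(f_\eta)+B/m$.

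- Suppose $w/r\le m^{-2}$. Then $|f_\eta-a\phi|\le Bm^{-2}$ by Lemma 3.1(b). Take $F=(j/m)^2\phi+Bm^{-2}$ with $j=\lceil m\sqrt a\rceil$. Both $\mathcal A(F)$ and $\mathcal A(f_\eta)$ equal $\sqrt a+O(1/m)$.
- Suppose $w/r>m^{-2}$. Then $s\le m^4$ and $\log(1/\tau)\le2m^4$. Cover this range of $(\log\tau,s)$ by a grid of mesh $1/m$, and take $F=e^{3/m}f_{\eta'}$ for a neighbouring grid point $\eta'$. By Lemma 3.1(d), $f_\eta\le F\le e^{6/m}f_\eta$.

Condition on $I_0$. By Markov's inequality and a union bound, all these functions satisfy

$$\prod_{I_0}\sqrt{F(Y_i)/\phi(Y_i)}\le e^{mp}\mathcal A(F)^{m_0},$$

except with probability $O(m^{10}e^{-mp})\le e^{-mp/2}$. Since $1/m\le p$, it follows that

$$N(\eta)\le Bmp-cm\bar w\quad\text{for all }\eta. \tag{7}$$

Lemma 3.1(a) also gives $f_\eta(y)/\phi(y)\lesssim(1-w+1/r)e^{y^2/2}$. Hence, by statement 1,

$$N(\eta)\le Bm+\tfrac m4\log(1-w+1/r). \tag{8}$$

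**Step 3: the signals.** By Lemma 3.1(a) and (4),

$$f_\eta\lesssim(1+x\mathbf 1_{|y|\le\zeta})\phi+xp\,g_{\bar r},\qquad f_{\eta^*}\gtrsim\phi+p\,g_b.$$

The derivative of $\log(g_{\bar r}/g_b)$ in $\log|y|$ lies in $[-2,2]$, so $(g_{\bar r}/g_b)(Y_i)\le\Delta e^{2V_i}$. Every signal therefore satisfies

$$(f_\eta/f_{\eta^*})(Y_i)\lesssim(1+x)(1+\Delta)e^{2V_i}.$$

If $|y|\ge2\sqrt L$, then $|y|>\zeta$. Since $b\le\zeta\xi$, we then have

$$\frac{\phi(y)}{p\,g_b(y)}\le\frac bp(1+y^2)e^{-y^2/2}\le\sqrt{2L}\,(1+4L)e^{-L}=:\varepsilon_m.$$

Signals of this size thus also satisfy $(f_\eta/f_{\eta^*})(Y_i)\lesssim(\varepsilon_m+x\Delta)e^{2V_i}$. Statements 1–3 now yield

$$S(\eta)/(mp)\le B+2\log\{(1+x)(1+\Delta)\}+c\log\min(1,\varepsilon_m+x\Delta), \tag{9}$$

with the last term omitted in the weak regime.

Step 1, (7) and (9) give (5), since $2\log(1+x)\le B+cx/2$. Step 1, (8) and (9) give (6), since $p\log(1+x)\le\bar w\le1$. □

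**Theorem 3.1.** *For each of the four rules there is a deterministic set $\mathcal G\subset\Theta$ on which, uniformly,*

$$1-w\gtrsim1,\qquad \bar w\lesssim p,$$

*and, in the detectable regime,*

$$\bar w\asymp p,\qquad \bar r\asymp b.$$

*On $\Omega$, the posterior probability of $\mathcal G$ is at least $1-2e^{-mp}$. For EB, $\hat\eta\in\mathcal G$ on $\Omega$.*

*Proof.* We work on $\Omega$.

**Step 1: reduction to $D\ge-3$.** Clearly $D(\hat\eta)\ge-3$. For the other rules we use the prior mass argument of Ghosal et al. (2000). Consider the box

$$\log\tau^*-1/m\le\log\tau\le\log\tau^*,\qquad s^*\le s\le s^*+1/m.$$

On it, $\ell\ge\ell(\eta^*)-3$ by Lemma 3.1(d). We have $p/2\le\tau^*e^{s^*}\le b$ and $s^*\le b^2$. So the box has prior mass at least $(m\xi)^{-B}$ for FB and HS. For IND its mass is at least $(m\xi)^{-B}e^{-s^*}$, and $s^*\le mp$. By Assumption 3.1, the posterior and the hyperprior $\pi$ satisfy

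$$\Pi(A\mid Y)\le e^{2mp}\int_Ae^{mpD}\,d\pi \tag{10}$$

for every set $A$. In particular, $\Pi(D<-3\mid Y)\le e^{-mp}$.

**Step 2: control of $\Delta$.** We claim that we may assume

$$\Delta\lesssim\min(\bar r/b,\ b/\bar r). \tag{11}$$

For HS, $\bar r=b$ and $\Delta=1$. If $b=\max(\zeta,\xi)$, then $\xi\le b$ and $b^2\le\bar r^2+\xi^2$. Hence

$$\Delta=\frac{\bar r(b^2+\xi^2)}{b(\bar r^2+\xi^2)}\le\frac{4\bar rb}{\bar r^2+b^2},$$

which gives (11).

The remaining case is IND with $\xi>b=\sqrt{mp}$. Here $\Delta\le2\bar r/b$, so (11) holds on $\{r\le Mb\}$ for any fixed $M\ge1$. Consider $r=vb$ with $v>M$.

If $1-w\le1/r$, then (6) and $p\to0$ give $pD\le B-\frac18\log r$, so $D<-3$.

If $1-w>1/r$, then $\tau<r^2e^{-s}$. Given $s$, this has prior probability at most $2r^2e^{1-r^2}$. By (5), the integral in (10) over this region is at most

$$\sup_{v>M}\ 2e\,mp\,v^2\exp\big[mp\{B+2\log(1+2v)-v^2\}\big].$$

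For a large fixed $M$ this is at most $e^{-3mp}$. The region then has posterior probability at most $e^{-mp}$, which proves the claim.

**Step 3: conclusion.** Suppose $D\ge-3$ and (11) holds. Then (5) gives $x\lesssim1$. In the detectable regime it also gives $x\Delta\gtrsim1$. By (11), this forces $x\asymp1$ and $\bar r\asymp b$.

If $p\to0$, then $w\le\bar w\zeta\lesssim p\zeta\to0$. If $\inf p>0$, then $\zeta$ is bounded, $\xi\to\infty$ and the regime is detectable, so $r\asymp b\to\infty$. In that case (6) gives $1-w+1/r\gtrsim1$, and hence $1-w\gtrsim1$. □

### 3.3 Type I and type II errors

Let $t_1$ and $t_2$ be the two error probabilities, averaged over the tests. Then $R=m\{(1-p)t_1+pt_2\}$. Put

$$T^2=2\log(b/p)=\zeta^2+2\log b\le2b^2.$$

**Theorem 3.2.** *In the detectable regime, each of the four rules satisfies*

$$t_1\asymp\frac{p}{bT},\qquad t_2=H(T/\xi)\{1+O(T^{-2})\}.$$

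*In the weak regime, $t_1\lesssim p/\zeta^2$.*

*Proof.* Consider the detectable regime. Fix $K>0$ and let $y^2=T^2\pm K$. Eventually $\zeta^2\le y^2\le3b^2$. For $\eta\in\mathcal G$, (4) then gives $wg_r(y)\asymp p/b$, while $\phi(y)\asymp(p/b)e^{\mp K/2}$. The quantity $\rho$ of Lemma 3.1(c) is therefore of order $e^{\pm K/2}$, with constants not depending on $K$.

For a large fixed $K$, it follows that on $\mathcal G$

$$W_\eta(y)\le\tfrac14\ \text{ if }y^2\le T^2-K,\qquad W_\eta(y)\ge\tfrac34\ \text{ if }y^2\ge T^2+K.$$

By Theorem 3.1, on $\Omega$ the rule accepts every hypothesis with $Y_i^2\le T^2-K$ and rejects every hypothesis with $Y_i^2\ge T^2+K$.

Both of these fixed thresholds have type I error of order $e^{-T^2/2}/T=p/(bT)$. By concavity of $H$, both have type II error $H(T/\xi)\{1+O(T^{-2})\}$. The event $\Omega^c$ changes either error probability by at most $e^{-cmp}/p$. This is smaller than every fixed power of $1/(m\xi)$, so it is negligible.

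In the weak regime we still have $wg_r(y)\le2\bar w/\bar r\lesssim p/b$ for $|y|\ge\zeta$. The acceptance half of the argument therefore applies, with $T\ge b=\zeta$. □

### 3.4 Optimality of the decision rules

In the weak regime, Theorem 3.2 gives $R\le(1+o(1))mp$, while $R_{opt}\sim mp$. All four rules are then optimal. In the detectable regime, Theorem 3.2 and (3) give

$$\frac R{R_0}=\frac{H(T/\xi)}{H(\sqrt{2L}/\xi)}\{1+O(T^{-2})\}+Q,\qquad Q\asymp\frac{\xi}{bT\sqrt L}. \tag{12}$$

**Theorem 3.3.** *Under Assumption 3.1, the rules FB and EB satisfy $R/R_{opt}\to1$. If also $\xi^2\gtrsim L$, then*

$$R/R_{opt}=1+O(1/L).$$

*Proof.* Only the detectable regime remains. There $\zeta\le\sqrt{2L}\lesssim\xi$, so $b\asymp\xi$ and $T^2=2L+O(1)$. The first term of (12) is $1+O(1/L)$, and $Q\asymp1/L$. Now apply the lower bound in (3). □

**Theorem 3.4.** *Suppose Assumption 3.1 holds and $p\to0$.*

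(a) *HS is optimal if and only if $\psi/\log^{3/2}(1/p)\to0$.*

(b) *IND is optimal if and only if $\psi/(\sqrt{mp}\,\log m)\to0$.*

*In each case, if the stated quotient tends to infinity, so does $R/R_{opt}$.*

*Proof.* Both quotients vanish in the weak regime, so consider the detectable one. Put $\vartheta=\xi/(bT^2)$. Then $2L=T^2+2\log(\vartheta T^2)$, and $\vartheta T^2=\xi/b\gtrsim1$.

If $\vartheta$ is bounded, then $2L\sim T^2$. So (12) gives $R/R_{opt}=1+o(1)+Q$ with $Q\asymp\vartheta$. If $\vartheta\to\infty$, then $L\lesssim T^2\log\vartheta$, and $Q\gtrsim\vartheta/\sqrt{\log\vartheta}\to\infty$. Passing to subsequences shows that the rule is optimal exactly when $\vartheta\to0$.

For HS, $bT^2\sim\zeta^3$, which gives (a). For IND with $\xi\le\sqrt{mp}$, both $\vartheta$ and the quotient in (b) tend to zero. For IND with $\xi>\sqrt{mp}$, we have $bT^2=\sqrt{mp}\log(m/p)\asymp\sqrt{mp}\log m$. □

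**Remark 3.1.** The results for HS also hold for the untruncated half-Cauchy hyperprior. For $\tau\ge1$ we have $h_\tau\le\tau h_1$ and $\sqrt\kappa\le(\lambda\tau)^{-1/2}$. Hence $f_{(\tau,0)}\le\tau f_{(1,0)}$ and $f_{(\tau,0)}\le B\tau^{-1/2}$. Apply the first bound to the signals, together with (9) at $\tau=1$, and apply the second to the nulls. On $\Omega$ this gives

$$mpD\le Bm-(m_0/2-|I_1|)\log\tau\le Bm-\tfrac m4\log\tau.$$

So $D<-3$ beyond some fixed $\tau_0$. On $(0,\tau_0]$ all the preceding proofs apply, with constants depending on $\tau_0$.

For strong signals, the normality of the signal distribution is not needed.

**Corollary 3.1.** *Let the nonzero means be distributed as $\psi U$. Suppose $U$ has a fixed bounded density $g$, continuous and positive at zero, and $E|U|^\epsilon<\infty$ for some $\epsilon>0$. If Assumption 3.1 holds and $\psi^2/L\to\infty$, then FB and EB are optimal relative to the oracle that knows $p$, $\psi$ and $g$.*

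*Proof.* In locating the threshold, we used the signal distribution only in statements 2 and 3 of the proof of Lemma 3.2. For a signal, $Y_i/\xi$ has a uniformly bounded density and a uniformly bounded moment of order $\epsilon$. Hence $V_i$ has a bounded exponential moment of some positive order, and both statements remain true. The threshold is thus again confined to $Y_i^2=2L+O(1)$.

The density $f_A$ of a signal observation is $(1+o(1))g(0)/\psi$, uniformly on $|y|\le2\sqrt L$. Consequently $R\sim2mp\,g(0)\sqrt{2L}/\psi$. Restricting the integral $R_{opt}=m\int\min\{(1-p)\phi,pf_A\}$ to $|y|\le\sqrt{2L}-1$ gives a matching lower bound. □

## 4 Comparison with Other Rules

### 4.1 Monotone rules

The failure in Theorem 3.4(a) is not special to the half-Cauchy distributions. Call a rule *monotone* if each rejection indicator is a nondecreasing function of $(|Y_1|,\dots,|Y_m|)$. Every step-up or step-down procedure with fixed critical values is monotone. So are the usual one-group rules.

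**Proposition 4.1.** *Suppose the $u_i=1-\kappa_i$ are independent given a real parameter $\eta$, with a common density that has monotone likelihood ratio in $\eta$. Then the Full Bayes rule is monotone for every proper hyperprior.*

*Proof.* The likelihood $\sqrt{1-u}\,\phi(y)e^{uy^2/2}$ is totally positive of order two in $(u,|y|)$. Composition of kernels preserves this property (Karlin 1968), so the marginal density is totally positive of order two in $(\eta,|y|)$. The posterior of $\eta$ therefore increases stochastically with each $|Y_j|$. The conditional weight $E(u\mid y,\eta)$ increases in both $\eta$ and $|y|$. Averaging it over the posterior proves the claim. □

The hypothesis holds for $\eta=s$ with $\tau$ fixed. It holds for $\eta=\tau$ whenever $\log\lambda_i$ has a log-concave density. This covers the horseshoe, double exponential, Student and three parameter beta priors. Since log-concavity is preserved by convolution, it also covers the horseshoe+ and the generalized double Pareto.

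**Theorem 4.1.** *Let $p\le1/2$, $1<\xi_1\le\xi_2$ and $L_j=\log(\xi_j/p)$. Suppose that*

$$L_1\to\infty,\qquad L_2/L_1\to\gamma\in(1,\infty),\qquad 2L_1/\xi_1^2\to C\in[0,\infty).$$

*If a monotone rule has $R=O(R_{opt})$ at $(p,\xi_2)$, then at $(p,\xi_1)$*

$$\liminf\frac R{R_{opt}}\ge\frac{2\Phi(\sqrt{\gamma C})-1}{2\Phi(\sqrt C)-1}>1,$$

*where the quotient is read as $\sqrt\gamma$ when $C=0$. The bound is attained by a monotone rule that is optimal at $(p,\xi_2)$.*

*Proof.* Couple the two models by multiplying the signal observations by $\xi_2/\xi_1$. By monotonicity, the type I error at $\xi_1$ is no larger than that at $\xi_2$. By hypothesis and (3), the latter is $O(\sqrt{L_2}\,e^{-L_2})$.

Fix $\epsilon\in(0,1)$ and put $d^2=2(1-\epsilon)L_2$. On $|y|\le d$, the ratio of the $\mathcal N(0,\xi_1^2)$ density to $\phi$ is at most $e^{d^2/2}/\xi_1$. The other observations have the same law whether or not $H_{0i}$ holds. At $\xi_1$ we therefore have

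$$t_2\ge H(d/\xi_1)-t_1e^{d^2/2}/\xi_1=(1-o(1))H(d/\xi_1).$$

Compare with (3) and let $\epsilon\to0$. The fixed threshold $\sqrt{2L_2}$ attains the bound. □

For example, take $p=m^{-1/2}$, $\psi_1=m$ and $\psi_2=m^k$, with $k$ arbitrarily large. The theorem shows that no monotone rule, even one that knows $p$, has a bounded risk ratio at every polynomial signal strength. FB and EB have limiting ratio one at all of them.

### 4.2 The modified horseshoe

With $\tau=1$, shrinkage to zero requires $s\to-\infty$. We therefore give $s$ a standard Cauchy hyperprior on the whole line.

**Proposition 4.2.** *Under (2) and Assumption 3.1, the Full Bayes modified horseshoe rule has $R\ge(1-o(1))mp$. It is thus asymptotically no better than accepting every null hypothesis.*

*Proof.* The prior density of $u$ is proportional to $\{u(1-u)\}^{-1/2}e^{su}$. Its mean $\mu(s)$ is increasing, and $\mu(s)\asymp1/|s|$ for $s\le-1$. The marginal density satisfies $f_s\ge(1-\mu(s))\phi$. Integrating over $s\le-m$ shows that the marginal likelihood is at least $cm^{-1}\prod\phi(Y_i)$.

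Let $f$ be the true density (1). Its Kullback–Leibler divergence from $\phi$ is at most $p\psi^2/2$. The marginal likelihood divided by $\prod f(Y_i)$ is therefore at least $\exp\{-O_P(mp\psi^2+\log m)\}$.

Put $s_0=p^{-1/3}$ and $\alpha=1-H(1)$. Under $f$, we have $P(|Y|>1)\le\alpha+p$. Under $f_s$ with $s\ge-s_0$, this probability is at least $\alpha+\phi(1)\mu(s)\ge\alpha+c/s_0$. Hoeffding's inequality, applied to the number of exceedances, gives an event $G$ with $P_f(G)\to1$ and $P_s(G)\le e^{-cmp^{2/3}}$ for all $s\ge-s_0$. Hence

$$E\Big[\mathbf 1_G\int_{s\ge-s_0}\prod_i\frac{f_s}{f}(Y_i)\,d\pi(s)\Big]\le e^{-cmp^{2/3}}.$$

Since $mp\psi^2+\log m=o(mp^{2/3})$, it follows that $\Pi(s\ge-s_0\mid Y)\to0$ in probability.

The posterior of $u$ given $y$ and $s$ is proportional to $u^{-1/2}e^{(s+y^2/2)u}$ on $(0,1)$. For $s<-s_0$ and $y^2\le s_0$, its mean is at most $1/s_0$. So, with probability tending to one, no hypothesis with $Y_i^2\le s_0$ is rejected. Since $s_0/\xi^2\to\infty$, these hypotheses include $(1-o_P(1))mp$ signals. □

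### 4.3 The limit of adaptation

The restriction $\log\xi=o(mp)$ in Theorem 3.3 cannot be weakened to $O(mp)$ for any rule.

**Proposition 4.3.** *Suppose a rule depending only on the data is optimal at $p=m^{-1}\log^2m$, $\psi^2=\log m$, a sequence that satisfies Assumption 3.1. Then for all $\beta\in(0,1)$ and $\epsilon>0$, it has $R/R_{opt}\to\infty$ at $p=m^{-\beta}$, $\psi=e^{(1+\epsilon)mp}$.*

*Proof.* Let $G$ be the event that some hypothesis is rejected. Along the first sequence, $R_{opt}\sim H(\sqrt2)mp$, so the rule makes at least $cmp$ correct rejections on average. Since $E|I_1|^2\lesssim(mp)^2$, the Cauchy–Schwarz inequality gives $P(G)\ge c$.

The divergence of this model from the global null $P_0$ is at most $\frac12\log^3m$. By data processing, it is at least $P(G)\log\{1/P_0(G)\}-\log2$. Thus $P_0(G)\ge e^{-B\log^3m}$.

Along the second sequence, all hypotheses are null with probability $(1-p)^m$. Hence $R\ge(1-p)^mP_0(G)\ge e^{-(1+o(1))mp}$. On the other hand, (3) gives $R_{opt}\le e^{-(1+\epsilon-o(1))mp}$. □

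## 5 Discussion

The two global parameters have different roles when they are learned together. If $\psi^2\gg\log(1/p)$, Theorem 3.1 shows that FB and EB select

$$s\asymp\psi^2,\qquad \tau\asymp p\,\psi\,e^{-s}.$$

Thus $s$ measures the signal variance, and the sparsity is carried by $\tau e^s/\sqrt{1+s}$. With $s$ fixed at zero, the prior cannot record how large the signals are. By Theorem 3.2, the horseshoe then makes on the order of $mp/\log(1/p)$ false discoveries, however strong the signals become within our range.

Datta and Ghosh (2013) caution that Empirical Bayes estimates of $\tau$ can be too small. In the two-parameter family, an exponentially small $\tau$ is the correct value, and Empirical Bayes finds it. It is the independent half-Cauchy hyperprior that eventually fails. It charges about $s$ units of log-probability for reaching that value, and the signals can offset this only up to $s\asymp mp$.

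Our results are asymptotic. They assume a known noise variance and $mp\gg\log m$. In particular, they do not cover the extremely sparse case, where collapse of the Empirical Bayes estimate is the main concern. Whether FB remains optimal there, or with an unknown noise variance, is left open.
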